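# Does Soft-Thresholding with Exact Line Search Produce Sparse Iterates? A Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-thresholding with exact line search algorithm (STELA) of Yang, Pesavento, Chatzinotas and Ottersten moves toward a sparse best-response with a stepsize in $(0,1]$. Once the best-response has the correct support, a wrongly selected element is removed only by a unit stepsize. We ask whether the line search ever returns one. Near a nondegenerate solution, we find a threshold in the sum of the extreme eigenvalues of the active correlation matrix. We then determine the whole trajectory from the zero initial point for a Gaussian dictionary with $K$ columns and a signal with $k$ nonzero elements equal to $\pm1$. There is a phase transition at the regularization parameter $\mu_\star=(9-12\ln2)/(12\ln2-7)\approx0.5177$. Above it, the support is identified in a bounded number of iterations. Below it, no unit stepsize is ever taken: with fewer than $2k\ln K/\mu^2$ measurements, every iterate contains polynomially many false positives, although the limit has exactly the true support. Finally, we prove that a suitably capped $\ell_1$-norm restores the true support in two iterations.

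**Index Terms.** Line Search, Nonconvex Regularization, Phase Transition, Successive Convex Approximation, Support Identification

## I. Introduction

The subject of this paper is the sparse estimation problem

$$\underset{x}{\text{minimize}}\quad h(x)\triangleq\frac12\|Ax-y\|^2+\mu\sum_{j=1}^K\min(|x_j|,\theta),\tag{1}$$

where $A\in\mathbb R^{N\times K}$, $\mu>0$ and $\theta\in(0,\infty]$. The choice $\theta=\infty$ gives the LASSO. Yang, Pesavento, Chatzinotas and Ottersten [1], extending [2], [3], solve (1) by STELA. This algorithm computes a parallel best-response $\mathbb Bx^t$ by soft-thresholding and sets $x^{t+1}=(1-\gamma_t)x^t+\gamma_t\mathbb Bx^t$, with a closed-form line search for $\gamma_t\in(0,1]$. The analysis in [1] concerns the stationarity of limit points. Since the purpose of (1) is sparsity, it is natural to ask whether the iterates themselves acquire the support of their limit.

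For proximal gradient algorithms, this happens after finitely many iterations under a nondegeneracy condition [4], [5], and the number of iterations can be bounded [6]. Identification can fail without nondegeneracy [7], [8]. A recent algorithm combines it with a proximal line search [9].

Less is known when the search is over the segment from $x^t$ to $\mathbb Bx^t$. The closest result we know is due to Lee [10, Theorems 1 and 2]: successive quadratic approximation identifies the active manifold near a nondegenerate solution, *provided that a unit stepsize is taken*. For STELA, that proviso is the whole question.

The difficulty is that exact line search zigzags. On quadratic functions, its stepsizes approach a cycle of length two [11], [12]. The cycle depends on the initial point in a way that is hard to predict [12, Sec. 4], and existing results describe the range of stable cycles or average convergence rates [12], [13]. Here we must decide whether the longer stepsize ever reaches one, over an infinite horizon and in the presence of a nonsmooth term.

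We obtain the following answers:

- *a spectral threshold*, separating nondegenerate solutions whose support is identified from almost all nearby points from those for which identification fails on an open set (Theorem 3);
- *an explicit zigzag*, whose limiting amplitude for a nearly semicircular spectral measure is given by the constant $12\ln2-8$ (Proposition 4);
- *a sharp phase transition* for Gaussian dictionaries and the zero initial point, including the exact set of false positives at every iteration (Theorem 5);
- *a remedy through nonconvex regularization*, since an active cap forces a unit stepsize in the second iteration (Theorem 7).

Several tools are borrowed. Proposition 2 is a perturbed form of Akaike's variance monotonicity [11], [12]. The Marchenko–Pastur law and the bidiagonal Wishart model have been applied to other iterative algorithms in [14], [15]. Our element-wise bounds use the leave-one-out technique, as in [16].

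Sec. II recalls the algorithm, and Sec. III studies it near a stationary point. Secs. IV and V treat Gaussian dictionaries without and with an active cap. Sec. VI concludes, and the proofs are in the appendices.

*Notation:* The columns of $A$ are $a_j\neq0$, and $D\triangleq\operatorname{diag}(\|a_j\|^2)$. The Euclidean and spectral norms are both written $\|\cdot\|$. A set in a subscript denotes restriction to its indices. The soft-thresholding operator is $\mathcal S_\mu(v)=[v-\mu]^+-[-v-\mu]^+$, applied element-wise. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

### A. The Algorithm STELA

Let $\xi_j(x)=\mu\operatorname{sign}(x_j)$ if $|x_j|\ge\theta$, and $\xi_j(x)=0$ otherwise. The best-response of [1, Sec. V] is

$$\mathbb Bx=D^{-1}\mathcal S_\mu(\Psi(x)),\qquad \Psi(x)\triangleq Dx+\xi(x)-A^T(Ax-y).$$

Put $d^t=\mathbb Bx^t-x^t$. The line search minimizes over $\gamma\in[0,1]$ the right side of

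$$h(x^t+\gamma d^t)\le h(x^t)-\gamma\bigl(\|D^{1/2}d^t\|^2+w_t\bigr)+\frac{\gamma^2}{2}\|Ad^t\|^2.\tag{2}$$

Here $w_t=\mu\|x^t\|_1-v^Tx^t\geq0$, where $v$ is the projection of $\Psi(x^t)$ onto $[-\mu,\mu]^K$. To obtain (2) from the upper bound in [1], substitute $\xi(x^t)-A^T(Ax^t-y)=Dd^t+v$ and $v^T\mathbb Bx^t=\mu\|\mathbb Bx^t\|_1$. The update is therefore

$$x^{t+1}=x^t+\gamma_td^t,\qquad \gamma_t=\frac1{\max(1,\tau_t)},\qquad \tau_t\triangleq\frac{\|Ad^t\|^2}{\|D^{1/2}d^t\|^2+w_t}.\tag{3}$$

We set $\gamma_t=1$ if $d^t=0$. The Cauchy–Schwarz inequality gives $\gamma_t\ge1/K$. By (2), each iteration then decreases $h$ by at least $\|D^{1/2}d^t\|^2/(2K)$, so $d^t\to0$.

### B. Support Identification

Let $\hat x=\mathbb B\hat x$ be a stationary point with support $S\ne\emptyset$ and sign vector $s$. It is *nondegenerate* if $A_S$ has full column rank, $|\hat x_j|\ne\theta$ for all $j$, and $|a_j^T(A\hat x-y)|<\mu$ for $j\notin S$.

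We call a point $x$ *regular* for $\hat x$ if $\xi(x)=\xi(\hat x)$ and $\operatorname{sign}(\mathbb Bx)=s$. All points near a nondegenerate $\hat x$ are regular. With $\Pi$ denoting the coordinate projection onto $S$, regular points satisfy

$$\mathbb Bx-\hat x=M(x-\hat x),\qquad M\triangleq\Pi H,\qquad H\triangleq I-D^{-1}A^TA.\tag{4}$$

Suppose that all iterates from some time on are regular. Since $I-M$ is invertible and $d^t\to0$, they converge to $\hat x$. Moreover,

$$x_j^{t+1}=(1-\gamma_t)x_j^t,\qquad j\notin S.\tag{5}$$

Thus a remaining false positive disappears if and only if a unit stepsize occurs.

## III. The Stepsizes Near a Stationary Point

Fix a nondegenerate $\hat x$. Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of the correlation matrix

$$\Gamma\triangleq D_S^{-1/2}A_S^TA_SD_S^{-1/2}.$$

We describe the active part of the update direction by

$$r_t\triangleq D_S^{1/2}d_S^t,\qquad R_t\triangleq\frac{r_t^T\Gamma r_t}{\|r_t\|^2},\qquad \sigma_t\triangleq\frac{\|(\Gamma-R_tI)r_t\|}{\|r_t\|}.$$

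Thus $R_t$ and $\sigma_t^2$ are the mean and variance of the spectral measure of $\Gamma$ at $r_t$. The elements with a wrong support or sign are measured by

$$\Omega_t\triangleq2\mu\|x^t_{S^c}\|_1+2\mu\sum_{j\in S}[-s_jx_j^t]^++\|A_{S^c}x^t_{S^c}\|^2+\|D_{S^c}^{1/2}x^t_{S^c}\|^2,$$

and we put $\eta_t\triangleq\sqrt{\Omega_t}/\|r_t\|$.

**Proposition 1** (Perturbed steepest descent). *If $x^t$ and $x^{t+1}$ are regular, then*

$$\|r_{t+1}-(I-\gamma_t\Gamma)r_t\|\le\gamma_t\sqrt{\lambda_+\Omega_t},\qquad \Omega_{t+1}\le(1-\gamma_t)\Omega_t.$$

*If also $r_t\neq0$ and $\eta_t\le1$, then $|\tau_t-R_t|\le4\lambda_+\eta_t$.*

*Proof:* See Appendix A. ∎

The next proposition rules out unit stepsizes forever, using the state at a single iteration.

**Proposition 2** (Absence of unit stepsizes). *Let the spectrum of $\Gamma$ lie in $[\lambda_0-L,\lambda_0+L]$. Let $0\le\chi<L$, $\underline\sigma=\sqrt{L^2-\chi^2}$, $0<\iota<\underline\sigma$ and $0<q<1$ satisfy*

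$$\lambda_0-\chi-\iota>1,\qquad(\lambda_0+\chi+\iota)(\lambda_0+\chi+\iota-1)\le q^2(\underline\sigma-\iota)^2.\tag{6}$$

*Suppose that $x^t$ is regular for all $t\ge t_0$, and that*

$$\sigma_{t_0}\ge\underline\sigma+\iota,\qquad\eta_{t_0}\le\frac{(1-q)\,\iota\,\underline\sigma}{10(\lambda_0+L)^2}.\tag{7}$$

*Then $|\tau_t-\lambda_0|\le\chi+\iota$, and hence $\gamma_t<1$, for all $t\ge t_0$.*

*Proof:* See Appendix A. ∎

**Theorem 3** (Spectral threshold). *A nondegenerate stationary point $\hat x$ has a neighborhood $\mathcal U$ from which STELA converges to $\hat x$, and the following hold.*

*(i) If $\lambda_-+\lambda_+<2$, then for all $x^0\in\mathcal U$ outside a proper affine subspace, $\gamma_t=1$ and $\operatorname{supp}(x^t)=S$ for all large $t$.*

*(ii) If $\lambda_-+\lambda_+>2\max(1,\lambda_-\lambda_+)$, then every neighborhood of $\hat x$ contains a nonempty open set of initial points for which all $K$ elements of every iterate are nonzero.*

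*Proof:* See Appendix A. ∎

**On the two conditions.** If $\lambda_-\le1/2$, the condition in (ii) is simply $\lambda_-+\lambda_+>2$, so only the case of equality is left undecided. For example, three active columns with common correlation $-0.3$ satisfy (i), and three with common correlation $0.5$ satisfy (ii).

## IV. Support Recovery Through $\ell_1$-Norm Minimization

Theorem 3 does not say what happens from a prescribed initial point. We now settle this under the following assumptions.

(A1) The elements of $A$ are independent $\mathcal N(0,1/N)$ variables, $y=Ax^\star$, and $x^0=0$.

(A2) The signal $x^\star$ is deterministic, with sign vector $s$ and support $S$ of size $k\le K/2$. For a fixed $b$, we have $1\le|x_j^\star|\le b$ on $S$. Furthermore, $\|x^\star\|_1/k\to\beta_1$ and $\|x^\star\|^2/k\to\beta_2$.

(A3) The parameter $\mu\in(0,1)$ is fixed. As $K\to\infty$, we have $\ln k/\ln K\to1$ and

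$$\frac{N}{2k\ln K}\to\alpha\in(\alpha_0,\infty),\qquad\alpha_0\triangleq\max\Bigl(1,\frac{\mu^2}{(1-\mu)^2}\Bigr).$$

The scale $2k\ln K$ is Wainwright's threshold for support recovery by the LASSO [17]. The assumptions allow any fixed ratio $K/N$. The phrase "with high probability" means with probability tending to one.

Define a sequence by

$$\rho_0=1,\qquad\rho_t+\rho_{t+1}=\frac6{(t+2)(t+3)}.\tag{8}$$

Its first terms are $1,0,\frac12,-\frac15,\frac25,-\frac9{35}$. The numbers $(-1)^t\rho_t$ are the partial sums of the alternating series

$$\ell\triangleq1-6\sum_{i\ge0}\frac{(-1)^i}{(i+2)(i+3)}=12\ln2-8\approx0.3178.$$

Hence $\rho_{2t}\downarrow\ell$ and $\rho_{2t+1}\downarrow-\ell$. This sequence describes the zigzag, even when a small error is made in each iteration.

**Proposition 4** (Explicit zigzag). *Fix $\kappa>0$, let $\epsilon\to0$, and put $T=\lfloor\epsilon^{-5/2}\rfloor$. Suppose that $\varphi(\omega)=1+\kappa\epsilon\omega+o(\epsilon)$ in the norm of $C^1[-2,2]$. Given real numbers $m_0,\dots,m_n$ with $n\le T$, let $\mathrm E_t$ be the expectation on $[-2,2]$ with density proportional to*

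$$p_t(\omega)^2\varphi(\omega)\sqrt{4-\omega^2},\qquad p_t(\omega)\triangleq\prod_{i<t}(\omega-m_i).$$

*If $|m_t-\mathrm E_t\omega|\le\epsilon^4$ for all $t\le n$, then, uniformly over such sequences and over $t\le n$,*

$$m_t=\kappa\epsilon\rho_t+o(\epsilon),\qquad\mathrm E_t(4-\omega^2)\le\frac C{t+1}.$$

*Proof:* See Appendix B. ∎

To state the main result, let $G$ be the set of false positives of the first iteration, and let $\kappa$ be the following signal parameter:

$$G\triangleq\{j\notin S:|a_j^Ty|>\mu\},\qquad\kappa\triangleq\frac{\beta_2-\mu^2}{\beta_2-2\mu\beta_1+\mu^2}.$$

**Theorem 5** (Phase transition). *Assume (A1)–(A3) and $\theta\in[2b,\infty]$. The following statements hold with high probability.*

*(i) The iterates converge to the unique LASSO solution $\hat x$, which is nondegenerate. For all $t\ge1$, $\operatorname{sign}(\mathbb Bx^t)=\operatorname{sign}(\hat x)=s$.*

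*(ii) If $\kappa\ell<1$, then $\gamma_t<1$ for all $t\ge0$, and*

$$\operatorname{supp}(x^t)=S\cup G\quad\text{for all }t\ge2.$$

*Moreover, $1/\gamma_t=1+\frac kN\bigl(1+\kappa\rho_t+o(1)\bigr)$ uniformly for $t\le(N/k)^{5/4}$.*

*(iii) If $\kappa\ell>1$, then $\operatorname{supp}(x^t)=S$ for all $t>t_\star\triangleq\min\{t:1+\kappa\rho_t<0\}$.*

*(iv) If $\alpha\mu^2<\beta_2$, then $|G|=K^{1-\alpha\mu^2/\beta_2+o(1)}$. If $\alpha\mu^2>\beta_2$, then $G=\emptyset$.*

*Proof:* See Appendix C. ∎

For unit magnitudes, $\kappa=(1+\mu)/(1-\mu)$, and Theorem 5 takes the following form.

**Corollary 6** (Signals with elements $0,\pm1$). *In Theorem 5, let $b=1$, and define*

$$\mu_\star=\frac{9-12\ln2}{12\ln2-7}.$$

*If $\mu<\mu_\star$ and $\alpha<1/\mu^2$, then with high probability every $x^t$ with $t\ge1$ has $K^{1-\alpha\mu^2+o(1)}$ false positives. If $\mu>\mu_\star$ or $\alpha>1/\mu^2$, then with high probability the iterates have the true support after a number of iterations that does not depend on $K$.*

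At $\mu=\mu_\star$, the interval $(\alpha_0,1/\mu^2)$ is approximately $(1.15,3.73)$. The transition in $\mu$ therefore occurs over a substantial range of sample sizes.

**On the number of measurements.** For $b=1$ and $\mu=0.1$, the LASSO solution has the true support whenever $\alpha>1$. By Theorem 5(i) and [4], so do the proximal gradient iterates after finitely many iterations. The corresponding threshold for the STELA iterates is $\alpha=100$. The tuning rule $\mu=0.1\|A^Ty\|_\infty$ used in [1] gives values of this order.

**On stopping criteria.** The false positives decay geometrically, but they keep the subgradient residual large. In case (ii), inequality (18) below gives

$$\liminf_{t\to\infty}\operatorname{dist}(0,\partial h(x^t))\ge\mu\bigl(1-\alpha^{-1/2}-o(1)\bigr)\sqrt{|G|}.$$

The stopping criterion of [1] is not affected. By Theorem 5(i), the support should be read from $\mathbb Bx^t$ rather than from $x^t$.

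**On the traditional exact line search.** For $b=1$, the proof shows that no element changes sign on any segment $[x^t,\mathbb Bx^t]$. The bound (2) is then an equality. Corollary 6 thus also holds for the parallel coordinate descent algorithm of [3] with exact minimization of $h$ over $\gamma\in[0,1]$.

## V. Support Recovery Through Capped $\ell_1$-Norm Minimization

In Theorem 5, the cap is never reached. A smaller cap is usually motivated by bias reduction, but it also changes the outcome of the line search.

**Theorem 7** (Identification with an active cap). *Assume (A1)–(A3), and fix $\theta>0$ such that*

$$\sqrt{\beta_2/\alpha}<\theta+\mu<1-\sqrt{\beta_2/\alpha}.\tag{9}$$

*Then, with high probability, $\gamma_1=1$, $\operatorname{supp}(x^t)=S$ for all $t\ge2$, and $x^t\to x^\star$.*

*Proof:* See Appendix C. ∎

**On the comparison with the $\ell_1$-norm.** Let $b=1$, $\mu<1/2$ and $4<\alpha<1/\mu^2$. The runs with $\theta=\infty$ and $\theta=1/2-\mu$ have the same first iterate, which contains polynomially many false positives. The first run keeps all of them forever. The second removes all of them in its next iteration.

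## VI. Concluding Remarks

We have shown that STELA can converge to a nondegenerate sparse solution without ever attaining its support. For Gaussian dictionaries and the zero initial point, whether the initial false positives survive is decided by the sign of $\kappa(12\ln2-8)-1$. A suitable cap removes them in two iterations.

The results concern exact arithmetic, and the Gaussian results assume noiseless measurements. We have not treated the critical case $\kappa\ell=1$ or the regime in which $k/N$ stays bounded away from zero. The range $2\le\lambda_-+\lambda_+\le2\max(1,\lambda_-\lambda_+)$ in Theorem 3 also remains open.

## Appendix A: Proof of Propositions 1 and 2 and Theorem 3

*Proof of Proposition 1:* Put $\bar A=A_SD_S^{-1/2}$. Regularity gives $Ad^t=\bar Ar_t-A_{S^c}x^t_{S^c}$. By (4), $d^{t+1}=d^t+\gamma_t(M-I)d^t$, so

$$r_{t+1}=r_t-\gamma_t\bar A^TAd^t=(I-\gamma_t\Gamma)r_t+\gamma_t\bar A^TA_{S^c}x^t_{S^c}.$$

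This proves the first inequality. The second follows from (5) and from $s_j(\mathbb Bx^t)_j>0$ on $S$.

The vector $v$ in the definition of $w_t$ equals $\mu s$ on $S$. Hence $w_t$ is at most the sum of the first two terms of $\Omega_t$. For $\eta_t\le1$, it follows that

$$\tau_t=\frac{R_t+e_1}{1+e_2},\qquad|e_1|\le(2\sqrt{\lambda_+}+1)\eta_t,\qquad0\le e_2\le\eta_t.$$

Since $R_t\le\lambda_+$ and $\lambda_+\geq1$, the last claim follows. ∎

*Proof of Proposition 2:* Put $\bar\lambda=\lambda_0+L$ and

$$\sigma(r)=\min_{\lambda\in[\lambda_-,\lambda_+]}\frac{\|(\Gamma-\lambda I)r\|}{\|r\|}.$$

Then $\sigma(r_t)=\sigma_t$, and $\sigma$ is $\bar\lambda$-Lipschitz on the unit sphere. The vector $r'=(R_tI-\Gamma)r_t$ is orthogonal to $r_t$. For every $\lambda$, we therefore have

$$\|r'\|^2=r_t^T(\lambda I-\Gamma)r'\le\|r_t\|\,\|(\lambda I-\Gamma)r'\|.$$

This is Akaike's inequality $\sigma(r')\ge\sigma_t$.

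We prove by induction that

$$\eta_t\le q^{t-t_0}\eta_{t_0},\qquad\sigma_t\ge\underline\sigma+q^{t-t_0}\iota.$$

Assume these bounds at time $t$. By (7), $\eta_t\le1$ and $5\bar\lambda\eta_t\le\iota$. Since $(R_t-\lambda_0)^2+\sigma_t^2\le L^2$, we have $|R_t-\lambda_0|\le\chi$. Proposition 1 gives $|\tau_t-\lambda_0|\le\chi+\iota$. Thus $\gamma_t=1/\tau_t<1$, and

$$\|r_{t+1}/\gamma_t-r'\|\le5\bar\lambda\eta_t\|r_t\|,\qquad\|r'\|\ge\underline\sigma\|r_t\|.$$

The unit vectors along $r_{t+1}$ and $r'$ differ by at most $10\bar\lambda\eta_t/\underline\sigma$. Consequently,

$$\sigma_{t+1}\ge\sigma_t-\frac{10\bar\lambda^2\eta_t}{\underline\sigma}\ge\underline\sigma+q^{t+1-t_0}\iota.$$

Also $\|r_{t+1}\|\ge\gamma_t(\underline\sigma-\iota)\|r_t\|$, so (6) gives

$$\eta_{t+1}^2\le\frac{\tau_t(\tau_t-1)}{(\underline\sigma-\iota)^2}\eta_t^2\le q^2\eta_t^2.$$

This closes the induction. ∎

*Proof of Theorem 3:* For small $e\neq0$, nondegeneracy gives

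$$h(\hat x+e)-h(\hat x)=\frac12\|Ae\|^2+\sum_{j\notin S}\bigl(\mu|e_j|+e_ja_j^T(A\hat x-y)\bigr)>0.$$

Choose $\nu>0$ so that, whenever $0<\|e\|\le(1+\|M\|)\nu$, this formula holds and $\hat x+e$ is regular with signs $s_S$ on $S$. Let $h_0>h(\hat x)$ be the minimum of $h(\hat x+e)$ over $\nu\le\|e\|\le(1+\|M\|)\nu$. By (4) and the monotonicity of $h(x^t)$, the set

$$\mathcal U=\{x:\|x-\hat x\|<\nu,\ h(x)<h_0\}$$

is invariant. Convergence follows from Sec. II-B.

(i) The spectrum of $M$ consists of the numbers $1-\lambda$, where $\lambda$ is an eigenvalue of $\Gamma$, and possibly $0$. The eigenvalue $1-\lambda_->0$ is semisimple and strictly dominant in modulus. Let $\mathcal E$ be its eigenspace and $\mathcal E'$ the complementary invariant subspace. Choose a norm on $\mathcal E'$ in which $M$ has norm $\nu'<1-\lambda_-$.

One iteration multiplies the $\mathcal E$-component of $x^t-\hat x$ by $1-\gamma_t\lambda_-$. It multiplies the norm of the $\mathcal E'$-component by at most $1-\gamma_t+\gamma_t\nu'$. Since $\gamma_t\ge1/K$, the directions of $x^t-\hat x$ and $d^t$ approach $\mathcal E$, unless $x^0\in\hat x+\mathcal E'$. On $\mathcal E$, we have $\|Ad\|^2=\lambda_-\|D^{1/2}d\|^2$. As $w_t\ge0$, it follows that $\limsup\tau_t\le\lambda_-<1$. Now apply (3) and (5).

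(ii) Put $\lambda_0=(\lambda_++\lambda_-)/2$ and $L=(\lambda_+-\lambda_-)/2$. The hypothesis says that $\lambda_0>1$ and $\lambda_0(\lambda_0-1)<L^2$. We can thus satisfy (6) with small $\chi,\iota>0$ such that $\underline\sigma+\iota<L$.

Take $x^0$ supported on $S$ such that $r_0$ is a small multiple of the sum of unit eigenvectors for $\lambda_-$ and $\lambda_+$. Then $\sigma_0=L$ and $\eta_0=0$, so (7) holds on a neighborhood of $x^0$. Remove the coordinate hyperplanes from this neighborhood, and apply Proposition 2 and (5). ∎

## Appendix B: Proof of Proposition 4

*Step 1: Fixed $t$.* The even moments of the semicircle law are the Catalan numbers. The ratio of the moments of orders $2t+2$ and $2t$ is $4-6/(t+2)$. If $m_i=\kappa\epsilon\rho_i+o(\epsilon)$ for all $i<t$, then

$$p_t^2\varphi=\omega^{2t}+\kappa\epsilon\Bigl(\omega^{2t+1}-2\omega^{2t-1}\sum_{i<t}\rho_i\Bigr)+o(\epsilon).$$

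Hence

$$\mathrm E_t\omega=\kappa\epsilon\Bigl(4-\frac6{t+2}-2\sum_{i<t}\rho_i\Bigr)+o(\epsilon).$$

By (8), the bracket equals $\rho_t$. Induction proves the first claim for each fixed $t$.

*Step 2: Concentration at the edges.* Define

$$\Lambda_t=\epsilon+|m_0|+\sum_{i<t}|m_i+m_{i+1}|,$$

so that $|m_i|\le\Lambda_t$ for $i\le t$. In Steps 2 and 3, we assume that $\Lambda_t\le\sqrt\epsilon$. All constants are independent of $t$.

The density of $U=|\omega|$ is, up to bounded factors, proportional to $Z(u)\sqrt{2-u}$, where $Z(u)=p_t(u)^2+p_t(-u)^2$. On $[1,2]$, we have $t/2\le Z'/Z\le3t$, so

$$e^{-3t(2-u)}\le Z(u)/Z(2)\le e^{-t(2-u)/2}.$$

The unnormalized mass of $[1,2]$ is thus at least $cZ(2)(t+1)^{-3/2}$. On $[0,1]$, we have $Z\le2(1.1)^{2t}$, while $Z(2)\ge(1.9)^{2t}$. Integration gives

$$\Pr(U<1)\le Ce^{-t}\Pr(U\ge1),\qquad\mathrm E_t(2-U)^j\le\frac{C}{(t+1)^{j}}\quad(j=1,2).\tag{10}$$

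In particular, $\mathrm E_t\omega^2\ge c$. Since $\mathrm E_t\omega=o(1)$, also $\operatorname{Var}_t\omega\ge c$.

*Step 3: The asymmetric part.* Put $P=p_t^2\varphi$ and $g(u)=\mathrm E_t[\omega\mid U=u]$. For $u\in[1,2]$,

$$g(u)=u\tanh\psi(u),\qquad\psi(u)=\frac12\ln\frac{\varphi(u)}{\varphi(-u)}-2\sum_{i<t}\operatorname{artanh}\frac{m_i}u.$$

Both $\operatorname{artanh}(m/u)$ and its derivative in $u$ are odd and uniformly Lipschitz in $m$ for $|m|\le0.1$. Pairing consecutive terms in the sum gives $|\psi|+|\psi'|\le C\Lambda_t$. Hence $|g|+|g'|\le C\Lambda_t$ on $[1,2]$.

On $[0,1]$, replacing the factors of $P$ one at a time gives

$$|P(u)-P(-u)|\le C(t+1)\Lambda_t(1.1)^{2t}.$$

As in Step 2, this implies $\mathrm E_t[|g(U)|;U<1]\le C\Lambda_te^{-t}$. Combining these bounds with (10), we obtain

$$|\operatorname{Cov}_t(\omega,\omega^2)|=\bigl|\operatorname{Cov}_t\bigl(g(U)-g(2),\,U^2-4\bigr)\bigr|\le\frac{C\Lambda_t}{(t+1)^2}.$$

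With $\bar m=\mathrm E_t\omega$, there is the identity

$$\bar m+\frac{\mathrm E_t[\omega(\omega-\bar m)^2]}{\mathrm E_t(\omega-\bar m)^2}=\frac{\operatorname{Cov}_t(\omega,\omega^2)}{\operatorname{Var}_t\omega}.$$

Replacing $\bar m$ by $m_t$ changes the left side by $O(\epsilon^4)$ and turns its fraction into $\mathrm E_{t+1}\omega$. For $t<n$, we conclude that

$$|m_t+m_{t+1}|\le\frac{C\Lambda_t}{(t+1)^2}+C\epsilon^4.\tag{11}$$

*Step 4: Uniformity.* We have $\Lambda_0=O(\epsilon)$, and (11) gives

$$\Lambda_{t+1}\le\bigl(1+C(t+1)^{-2}\bigr)\Lambda_t+C\epsilon^4.$$

By induction, $\Lambda_t\le C(\epsilon+T\epsilon^4)=O(\epsilon)$ for all $t\le n$. This justifies the assumption in Step 2, and (10) proves the second claim.

For $t\ge t_0\geq1$, summing (11) gives

$$|(-1)^tm_t-(-1)^{t_0}m_{t_0}|\le C\epsilon/t_0+C\epsilon^{3/2}.$$

By (8), $(-1)^t\rho_t$ varies by at most $C/t_0$ over the same range. Apply Step 1 up to time $t_0$, let $\epsilon\to0$, and then let $t_0\to\infty$. ∎

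## Appendix C: Proof of Theorems 5 and 7

Put $\epsilon=\sqrt{k/N}\asymp(\ln K)^{-1/2}$ and $T=\lfloor\epsilon^{-5/2}\rfloor$. The symbol $\delta$ stands for any quantity that is $O(K^{-c})$ for some fixed $c>0$. The numbers $1/\epsilon$, $T$ and $(1+C\epsilon)^T$ are all $K^{o(1)}$, so such factors can be absorbed in $\delta$. All estimates hold on the intersection of a bounded number of events of high probability.

We use two published facts about a matrix $B\in\mathbb R^{N\times n}$, $n\le N$, with independent $\mathcal N(0,1/N)$ elements.

(F1) Its singular values lie within $\sqrt{n/N}+u$ of $1$, except with probability at most $2e^{-Nu^2/2}$ [18, Theorem II.13].

(F2) For a fixed unit vector $v$, there is an orthonormal basis starting with $v$ in which $B^TB=B_0^TB_0/N$, with $B_0$ upper bidiagonal. The $i$-th diagonal and superdiagonal elements of $B_0$ have the distributions $\chi_{N-i+1}$ and $\chi_{n-i}$ [19].

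*Proof of Theorem 5:*

*Step 1: The first best-response.* Gaussian and chi-square tail bounds give $D_{ii}=1+\delta$ and $a_i^Ta_j=\delta$, uniformly over $i\neq j$. For $v=x^\star$ or $v=D^{-1}s$, we have

$$D_{ii}(Hv)_i=-a_i^T\sum_{j\ne i}a_jv_j.$$

The sum is independent of $a_i$, and its norm is $(1+o(1))\|v\|$ by (F1). A union bound over these $K$ conditionally Gaussian variables gives

$$\|Hx^\star\|_\infty\le\sqrt{\beta_2/\alpha}+o(1),\qquad\|HD^{-1}s\|_\infty\le\alpha^{-1/2}+o(1).\tag{12}$$

The same tail bound and Markov's inequality show that the set

$$F=\{j:|(Hx^\star)_j|>\tfrac12\min(\mu,1-\mu)\}$$

has at most $K^{1-c_0}$ elements, for some $c_0\in(0,1)$.

Apply (F1) with $u=K^{-c_0/4}$, and take a union bound over all supersets of $S$ with at most $K^{1-c_0}+1$ additional elements. For every $J=S\cup F\cup\{i\}$, we obtain

$$\|A_J^TA_J-(1+\epsilon^2)I\|\le2\epsilon+\delta,\qquad\|H_{JJ}\|\le3\epsilon.\tag{13}$$

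Write

$$\mathbb B0=\Pi D^{-1}(A^Ty-\mu s)+\Delta.\tag{14}$$

Since $A^Ty=D(x^\star-Hx^\star)$, the vector $\Delta$ is supported in $F$ and has bounded elements. Thus $\|\Delta\|=\delta\sqrt k$. Note also that $D_{jj}\Delta_j$ is a fixed 1-Lipschitz function of $a_j^Ty$.

Given $y$, the variables $a_j^Ty$ with $j\notin S$ are independent $\mathcal N(0,\|y\|^2/N)$, and $\|y\|^2=(\beta_2+o(1))k$. Hence $|G|$ is conditionally binomial with mean $K^{1-\alpha\mu^2/\beta_2+o(1)}$. This proves (iv).

*Step 2: An element-wise bound.* We claim that, for $v\in\{x^\star,D^{-1}s,\Delta\}$ and all $j\ge0$,

$$\|HM^jv\|_\infty\le C(6\epsilon)^j\bigl(\epsilon+\|v\|/\sqrt k\bigr).\tag{15}$$

For each $i$, we construct a vector $v^{(i)}$ that is independent of $a_i$, vanishes at $i$, is supported in $S\cup F$, and satisfies $\|v-v^{(i)}\|\le C$. For the first two choices of $v$, set the $i$-th element to zero. For $\Delta$, also replace $y$ by $y-a_ix_i^\star$. This changes each $a_l^Ty$ with $l\ne i$ by $\delta$, so the support remains in $F$. The distance bound follows from the Lipschitz property and (13).

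Let $M^{(i)}$ be $M$ with row and column $i$ set to zero. The vector $v_j^{(i)}=(M^{(i)})^jv^{(i)}$ is independent of $a_i$, and its norm is at most $(3\epsilon)^j(\|v\|+C)$. A Gaussian union bound gives, for all $i$ and $j$,

$$|a_i^TAv_j^{(i)}|\le2^{j+1}\sqrt{\ln K/N}\,\|Av_j^{(i)}\|.$$

Thus $|(Hv_j^{(i)})_i|\le C(6\epsilon)^j\zeta$, where $\zeta=\epsilon+\|v\|/\sqrt k$.

Put $e_j=\|M^jv-v_j^{(i)}\|$. The vector $(M-M^{(i)})v_j^{(i)}$ is supported on $\{i\}$. Hence (13) gives

$$\max\bigl(e_{j+1},|(HM^jv)_i|\bigr)\le3\epsilon e_j+C(6\epsilon)^j\zeta.$$

Since $e_0\le C$, induction proves (15).

*Step 3: All iterates from $x^1$ on are regular.* Define

$$\hat x=x^\star-\mu\sum_{j\ge0}M^jD^{-1}s.\tag{16}$$

This vector is supported on $S$ and satisfies $A_S^T(y-A\hat x)=\mu s_S$. By (12) and (15),

$$\|\hat x-x^\star\|_\infty\le\mu(1+\alpha^{-1/2})+o(1),\qquad\|H(\hat x-x^\star)\|_\infty\le\mu\alpha^{-1/2}+o(1).\tag{17}$$

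By (A3), the first bound is at most $1-c$, so $s_j\hat x_j\ge c$ on $S$. The second gives

$$|a_j^T(y-A\hat x)|\le\mu\alpha^{-1/2}+o(1)\le\mu-c,\qquad j\notin S.\tag{18}$$

Thus $\hat x$ is the unique LASSO solution, and it is nondegenerate for (1). For $\|x\|_\infty<\theta$, we have $\Psi(x)-\Psi(\hat x)=DH(x-\hat x)$. There is therefore a constant $c_1>0$ such that every $x$ with $\|x\|_\infty<2b$ and $\|H(x-\hat x)\|_\infty\le c_1$ is regular.

Whenever $d^t$ is supported in $S\cup F$, (3) and (13) give $1-\gamma_t\le3\epsilon$. The first term on the right of (14) equals $(I-M)\hat x$, so

$$x^1-\hat x=-(1-\gamma_0)\hat x+\gamma_0(\Delta-M\hat x).$$

Equations (15) and (16) now yield

$$\sup_{j\ge0}\|HM^j(x^1-\hat x)\|_\infty\le C\epsilon.\tag{19}$$

Also $\|x^1\|_\infty<2b$, by (12).

Suppose that $x^t-\hat x$ is a convex combination of the vectors $M^j(x^1-\hat x)$, and that $\|x^t\|_\infty<2b$. By (19), $x^t$ is regular and $\|\mathbb Bx^t-\hat x\|_\infty\le C\epsilon$. By (4) and (17), both hypotheses then hold at time $t+1$. Hence all $x^t$ with $t\geq1$ are regular, which proves (i).

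It also follows that all $d^t$ are supported in $S\cup F$, so $\|x^t-\hat x\|_\infty\le C\epsilon$ for $t\ge2$. These iterates are thus nonzero on $S$. In view of (5), it remains to decide whether $\gamma_t=1$ for some $t\ge1$.

*Step 4: The spectral measure.* Put

$$W=A_S^TA_S,\qquad X=\frac{W-(1+\epsilon^2)I}\epsilon,\qquad z=Wx_S^\star-\mu s_S.$$

Fix a unit vector $v$. In the basis of (F2), $X$ is tridiagonal. Its leading block of order $2T+5$ is within $\delta$ of the corresponding block of the infinite Jacobi matrix with diagonal $(-\epsilon,0,0,\dots)$ and off-diagonal elements $1$. The spectral measure of this Jacobi matrix at its first coordinate is the rescaled Marchenko–Pastur law

$$\mathrm{MP}(d\omega)=\frac{\sqrt{4-\omega^2}}{2\pi(1+\epsilon^2+\epsilon\omega)}\,d\omega,\qquad|\omega|\le2.$$

Let $p$ be any monic polynomial of degree $n\le2T+4$ with all roots in $[-(\kappa+1)\epsilon,(\kappa+1)\epsilon]$. Then $v^Tp(X)v$ depends only on the leading block. Replacing the $n$ factors one at a time costs at most $n\delta(2+C\epsilon)^n$. Uniformly in $p$, we get

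$$v^Tp(X)v=\int p\,d\mathrm{MP}+2^n\delta.\tag{20}$$

Apply (20) in the directions $x_S^\star$, $s_S$ and $x_S^\star+s_S$, and polarize. For $t\le T$, $j\in\{0,1,2\}$ and $|m_i|\le(\kappa+1)\epsilon$, this gives

$$\frac1kz^TX^jp_t(X)^2z=\frac{Q(1)}{2\pi}\int_{-2}^2\omega^jp_t^2\,\varphi\sqrt{4-\omega^2}\,d\omega+4^t\delta,\tag{21}$$

where

$$Q(\lambda)=\frac{\|x^\star\|^2}k\lambda-2\mu\frac{\|x^\star\|_1}k+\frac{\mu^2}\lambda,\qquad\varphi(\omega)=\frac{Q(1+\epsilon^2+\epsilon\omega)}{Q(1)}.$$

Since $Q(1)\ge(1-\mu)^2$ and $Q'(1)/Q(1)\to\kappa$, the function $\varphi$ satisfies the hypothesis of Proposition 4. For $j=0$, restricting the integral to $[2-\epsilon,2]$ shows that

$$\|p_t(X)z\|^2\ge4^tkK^{-o(1)}.\tag{22}$$

*Step 5: The first $T$ stepsizes.* Define $m_t$ by $\tau_t=1+\epsilon^2+\epsilon m_t$. Fix $t\le T$, and assume that

$$\tau_i>1\quad\text{and}\quad|m_i-\mathrm E_i\omega|\le\epsilon^4\qquad\text{for all }i<t.\tag{23}$$

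We show, with constants independent of $t$, that $m_t=\mathrm E_t\omega+\delta$, and that for $t\ge1$,

$$\eta_t=\delta,\qquad\sigma_t^2=\epsilon^2\operatorname{Var}_t\omega+\delta.\tag{24}$$

For $t=0$, we have $w_0=0$. Thus (14) gives $\tau_0=z^TWz/\|z\|^2+\delta$, and (21) proves the claim.

Let $t\ge1$. By Proposition 4, $m_i=\kappa\epsilon\rho_i+o(\epsilon)$ for $i<t$, so $|m_i|\le(\kappa+1)\epsilon$. Put $\pi_i=\prod_{l<i}(-\epsilon\gamma_l)$. For $1\le i<t$, Proposition 1 gives

$$\frac{\Omega_{i+1}}{\pi_{i+1}^2}\le\tau_i\Bigl(1+\frac{m_i}\epsilon\Bigr)\frac{\Omega_i}{\pi_i^2}.$$

These multipliers are uniformly bounded. If $i+1<t$, then $m_{i+1}/\epsilon>-1$ by (23), so

$$m_i/\epsilon\le1+\kappa(\rho_i+\rho_{i+1})+o(1).$$

By (8), all but a bounded number of the multipliers are therefore at most $4$. Only indices in $F$ contribute to $\Omega_1$, so $\Omega_1\le C|F|=k\delta$. It follows that

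$$\Omega_i/\pi_i^2\le4^ik\delta,\qquad1\le i\le t.\tag{25}$$

Next, (14) and the regularity of $x^1$ give

$$r_1=D_S^{-1/2}(z-\gamma_0A_S^TAd^0)=(I-\gamma_0W)z+O(\delta\sqrt k),\tag{26}$$

with the error measured in the Euclidean norm. Let $X'=(\Gamma-(1+\epsilon^2)I)/\epsilon$, so that $\|X'-X\|=\delta$. Proposition 1 and (25) yield

$$\Bigl\|\frac{r_{i+1}}{\pi_{i+1}}-(X'-m_iI)\frac{r_i}{\pi_i}\Bigr\|\le2^i\delta\sqrt k,\qquad1\le i<t.$$

Each factor $X-m_iI$ or $X'-m_iI$ has norm at most $2+C\epsilon$. Starting from (26) and summing the propagated errors, we obtain

$$\|r_t/\pi_t-p_t(X)z\|\le2^t\delta\sqrt k.$$

Together with (21), (22) and (25), this proves (24) and $R_t=1+\epsilon^2+\epsilon\mathrm E_t\omega+\delta$. The last assertion of Proposition 1 now gives $m_t=\mathrm E_t\omega+\delta$.

Since $|\delta|\le\epsilon^4$ for large $K$, Proposition 4 applies up to time $t$. Hence

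$$\tau_t=1+\epsilon^2\bigl(1+\kappa\rho_t+o(1)\bigr).\tag{27}$$

By induction, (27) holds uniformly for $t\le T$, up to and including the first unit stepsize. In particular, $\gamma_0<1$.

*Step 6: The two phases.* Let $\kappa\ell>1$. Then $t_\star$ is finite. If no unit stepsize occurs before $t_\star$, (27) gives $\tau_{t_\star}<1$. This proves (iii).

Let $\kappa\ell<1$. Then $1+\kappa\rho_t\ge1-\kappa\ell>0$, so there is no unit stepsize up to time $T$. Since $1/T=o(\epsilon^2)$, Proposition 4 and (24) give

$$\sigma_T=2\epsilon-\tfrac14\kappa^2\ell^2\epsilon^3+o(\epsilon^3).$$

Fix $\vartheta\in(\kappa\ell,1)$, and choose

$$\lambda_0=1+\epsilon^2,\quad L=2\epsilon+\epsilon^4,\quad\chi=\vartheta\epsilon^2,\quad\iota=\epsilon^4,\quad q=\tfrac34.$$

The spectral hypothesis of Proposition 2 follows from (13). The first condition in (6) holds because $\vartheta<1$, and the second because $1+\vartheta<4q^2$. Finally,

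$$\underline\sigma=2\epsilon-\tfrac14\vartheta^2\epsilon^3+O(\epsilon^4),\qquad\eta_T=\delta,$$

so (7) holds at $t_0=T$. Proposition 2 excludes all later unit stepsizes, which proves (ii). ∎

*Proof of Theorem 7:* Since $\xi(0)=0$, the iterate $x^1$ is the same as in the preceding proof. By (9), (12) and $\gamma_0=1-o(1)$, we have $s_jx_j^1>\theta$ on $S$ and $|x_j^1|<\theta$ on $S^c$. Thus $\xi(x^1)=\mu s=\xi(x^\star)$. Also $\Psi(x^\star)=Dx^\star+\mu s$, so $x^\star$ is a nondegenerate stationary point. Regularity now refers to $x^\star$.

Equations (15)–(17) and (19) give

$$\sup_{j\ge0}\|HM^j(x^1-x^\star)\|_\infty\le\mu\alpha^{-1/2}+o(1)\le\min(\mu,1-\theta)-c.$$

Suppose that $\xi(x^t)=\mu s$, and that $x^t-x^\star$ is a convex combination of the vectors $M^j(x^1-x^\star)$. The displayed bound shows that $x^t$ is regular and that $s_j(\mathbb Bx^t)_j>\theta$ on $S$. Both hypotheses therefore persist at time $t+1$. Hence all $x^t$ with $t\ge1$ are regular and nonzero on $S$, and $x^t\to x^\star$.

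It remains to prove that $\gamma_1=1$. Put $V=W-I$, so that $\|V\|\le3\epsilon$. The term $\xi(x^1)$ adds $\mu D_S^{-1/2}s_S$ to the vector (26). Since $\gamma_0=1-O(\epsilon^2)$ by (27), we now have

$$r_1=\mu s_S-V(x_S^\star-\mu s_S)+O(\epsilon^2\sqrt k).$$

Consequently,

$$r_1^TVr_1=\mu^2s_S^TVs_S-2\mu s_S^TV^2(x_S^\star-\mu s_S)+O(\epsilon^3k).$$

Under $\mathrm{MP}$, the variable $\epsilon^2+\epsilon\omega$ has mean $0$ and variance $\epsilon^2$. By (20) and polarization, the right side equals $-(2\mu(\beta_1-\mu)+o(1))\epsilon^2k$. Moreover, $\|r_1\|^2=(\mu^2+o(1))k$ and $\Omega_1=k\delta$. Proposition 1 gives

$$\tau_1=1-\frac{2(\beta_1-\mu)}\mu\epsilon^2+o(\epsilon^2)<1.$$

Thus $\gamma_1=1$, and (5) completes the proof. ∎
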